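\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\tB}{\widetilde B}
\newcommand{\tl}{\widetilde\lambda}
\newcommand{\hl}{\widehat\ell}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Minimax estimation of the leading spike in a covariance model with
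Haar-rotated spikes: a transition at separation $\sqrt{(r+s)/p}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a spike can be estimated from $n$ Gaussian vectors with
covariance $\Sigma=A+OBO^*+I_p$. The signal $A$ and the batch effect $B$ are unknown
positive semidefinite matrices of known ranks $r$ and $s$, and $O$ is a Haar orthogonal
or unitary matrix, drawn once. For fixed ranks, Sakuma and Valeau showed that a sample
spike fluctuates at the scale $n^{-1/2}+p^{-1}$. They also built a test which needs the
labels, that is, the positions of the signal spikes among all the spikes. We allow all
ranks and dimensions for which $p/(r+s)$ and $n/p$ exceed a constant. The target is the
largest eigenvalue of $A$, which lies in $[5,7]$, while the other spikes lie in $[1,3]$.
With known labels, the minimax error is of order
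\[
  \frac1{\sqrt n}+\frac{\sqrt s}{p}+\frac{\min(r,s)\sqrt{r+s}}{p^{3/2}} .
\]
The last term comes from a single random covariance matrix which splits into signal and
batch in two ways, with the same labels and different leading spikes. It persists when
signal and batch spikes are $\frac14\sqrt{(r+s)/p}$ apart, and it disappears when
$\frac14$ is replaced by a large constant. Without labels it becomes $\min(r,s)/p$.
In particular the scale $n^{-1/2}+p^{-1}$ is optimal for fixed ranks. For $r=s=k=o(p)$
and no separation assumption, uniformly valid testing at the Haar scale $\sqrt k/p$ is
possible with enough samples when $k=O(\sqrt p)$, and impossible for every sample size
when $k\gg\sqrt p$.
\end{abstract}

{\small
\noindent\textbf{2020 Mathematics Subject Classification.}
Primary 62C20; Secondary 60B20, 62H25.
\par\smallskip
\noindent\textbf{Keywords.}
Spiked covariance model; Haar random matrices; minimax lower bound; identifiability;
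growing rank; blind free deconvolution.\par}

\tableofcontents

\section{Introduction}

When data carry a randomly oriented nuisance effect, the eigenvalues of the population
covariance differ from the strengths of the signal, and more samples do not remove the
difference. Sakuma and Valeau \cite{SV} computed its effect on the sample eigenvalues when
the signal and the nuisance have fixed ranks. Their result concerns one statistic, so it
leaves open whether another procedure could do better. They also observe
\cite[Section~5.2]{SV} that growing ranks would call for some separation assumption on
the spikes, and that their test needs to be told which spikes belong to the signal.

We address these three points for an isolated leading spike, by computing the minimax
error up to constants. For fixed ranks, the scale found in \cite{SV} cannot be improved.
For large ranks there is a further obstruction, which can exceed both the sample
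fluctuation and the Haar fluctuation: the population covariance does not determine its own
splitting into signal and nuisance. We find the size of this obstruction and the order of
the separation which removes it.

\subsection{The classical spiked covariance model}

In the model of Johnstone \cite{J}, the population covariance is a deterministic low-rank
perturbation of the identity. A simple supercritical spike produces a sample outlier with a
bias of order $p/n$ and Gaussian fluctuations of order $n^{-1/2}$ \cite{BY}. The bias can be
estimated from the other sample eigenvalues \cite{M,BD}. The accuracy is then limited only
by the sample size.

\subsection{The model studied in this paper}\label{ss:model}

Let $\F=\mathbb R$ or $\mathbb C$, and let $O$ be Haar distributed on $O(p)$ or $U(p)$
accordingly. Let $A$ and $B$ be positive semidefinite, with nonzero eigenvalues
$\alpha_1>\dots>\alpha_r$ and $\beta_1>\dots>\beta_s$, where $r,s\ge1$. We call these the
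signal spikes and the batch spikes. As in \cite{SV}, with the noise variance set to one,
\begin{equation}\label{e:model}
  \Sigma=A+OBO^*+I_p .
\end{equation}
We observe a $p\times n$ matrix $X$ whose columns, given $O$, are i.i.d.\
$\mathcal N_\F(0,\Sigma)$. The target is $\alpha=\alpha_1$. The parameter set $\Theta$
consists of the pairs $(A,B)$ whose $r+s$ spikes are distinct and satisfy
\[
  \alpha\in[5,7],\qquad \alpha_2,\dots,\alpha_r,\beta_1,\dots,\beta_s\in[1,3].
\]
The ranks are known and the eigenvectors of $A$ are unknown. We write
\[
  K=r+s,\qquad m=\min(r,s),\qquad \eps=\sqrt{K/p}.
\]
Let $\theta_1>\dots>\theta_K$ be the sorted spikes. The \emph{label set} $\cK$ is the set of
$j$ such that $\theta_j$ is a signal spike. Knowing $\cK$ is assumption (A6) of \cite{SV}.
The \emph{separation} of $(A,B)$ is $\min_{i,j}|\alpha_i-\beta_j|$, and $\Theta(\delta)$ is
the subset of $\Theta$ on which it is at least $\delta$. No gap is required between two
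spikes of the same kind.

\subsection{Three sources of error}

The following description is heuristic, and the proofs do not rely on it.

\textbf{The sample error.} The largest eigenvalue $1+\lambda_1$ of $\Sigma$ can be estimated
within $n^{-1/2}$, as in the classical model.

\textbf{The Haar error.} To first order \cite{CFHLS,SV},
\[
  \lambda_1-\alpha\approx\frac1p\sum_{j=1}^s\frac{\alpha\beta_j}{\alpha-\beta_j}|g_j|^2
\]
with standard Gaussian $g_j$. This sum has a mean of order $s/p$ and a standard deviation of
order $\sqrt s/p$. To reach the second scale one must estimate the mean, which depends on
the batch spikes.

\textbf{The splitting error.} A sum of independent rotation-invariant matrices is rotation
invariant. Suppose that $A$ and $OBO^*$ each contain such a summand, of rank of order $m$,
and that the strengths of the two summands differ by $h$. Exchanging them keeps us inside
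the model and leaves $\Sigma$ unchanged, but it moves $\alpha$ by about $mh/p$. One may expect
the labels to reveal the exchange. However, each summand is repelled by the other spikes of
the matrix that it joins, over a distance which can be of order $\eps$. If $h$ is a small
multiple of $\eps$, this repulsion decides the order of the spikes, and the labels stay the
same. This gives an error $m\eps/p$.

\subsection{Main results}

Table~\ref{t:rates} shows that these three sources account for the whole minimax error.

\begin{table}[H]
\centering
\caption{Order of the minimax error for $\alpha$ when $p\ge C_0K$ and $n\ge C_0p$
(Theorem~\ref{t:main}). The constants $L$ and $C_0$ are absolute.}\label{t:rates}
\medskip
\begin{tabular}{@{}lll@{}}
\toprule
Labels & Assumed separation & Minimax error\\
\midrule
known & $0\le\delta\le\frac14\sqrt{K/p}$ & $n^{-1/2}+\sqrt s/p+m\sqrt K/p^{3/2}$\\[1mm]
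known & $L\sqrt{K/p}\le\delta\le\frac12$ & $n^{-1/2}+\sqrt s/p$\\[1mm]
unknown & none & $n^{-1/2}+\sqrt s/p+m/p$\\
\bottomrule
\end{tabular}
\end{table}

For fixed ranks the three rows reduce to $n^{-1/2}+p^{-1}$. For $r=s=k$ the splitting
error in the first row is $(k/p)^{3/2}$, and it overtakes the Haar error at
$k\asymp\sqrt p$. Beyond this rank, multiplying the separation by a constant can improve the
rate by a power of $p$. For instance, if $k=p^{3/4}$ and $n\ge p^2$, the error falls from
$p^{-3/8}$ in the first row to $p^{-5/8}$ in the second.

\subsection{Related work}

\textbf{Haar-rotated spikes.} The closest work is \cite{SV}, which builds on the population
fluctuations computed by Collins et al.\ \cite{CFHLS}. Both papers have fixed ranks, and
neither proves a statistical lower bound. Belinschi et al.\ \cite{BBCF} locate the outliers
of $A+OBO^*$ by subordination functions. Huang \cite{H} locates the outliers of a
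perturbation of growing rank within the square root of the rank divided by the dimension.
We use his counting argument in Appendix~\ref{a:sample}. Approximate subordination in
finite dimension is developed in \cite{PV,Ka,BES}. Appendix~\ref{a:contour} proves a version
of it with the dependence on $r$ and $s$ that we need.

\textbf{Spectrum estimation.} Contour integrals around clusters of sample eigenvalues are
due to Mestre \cite{M}. The estimate of a population spike through the companion Stieltjes
transform is that of Bai and Ding \cite{BD}. We use both ideas. These papers estimate
eigenvalues of $\Sigma$, while our target is an eigenvalue of an unobserved summand of
$\Sigma$.

\textbf{Free deconvolution.} Tarrago \cite{T} recovers the spectral distribution of one
summand when that of the other is known. Ying \cite{Y} considers the blind problem, in which
both are unknown. He notes that it is ill-posed in general, as sums of semicircle laws show,
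and he gives a numerical method for one-parameter families, based on the additivity of the
$R$-transform \cite{V}. The same additivity motivates our estimator in the separated case.

\textbf{Our contribution.} We construct an exact ambiguity in finite dimension which
respects the ranks, the labels and a separation of order $\sqrt{K/p}$. We also show that no
estimator can remove the Haar error. Finally, we give estimators which match these lower
bounds without logarithmic factors.

\subsection{Organization of the paper}

Section~\ref{s:prelim} defines the minimax errors and collects preliminary estimates.
Section~\ref{s:main} states the main theorem, the example and the consequence for tests.
They are proved in Section~\ref{s:proofs} and discussed in Section~\ref{s:disc}. Two
technical propositions are proved in the appendices.

\section{Model, notation and preliminaries}\label{s:prelim}

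\subsection{The minimax errors}

Let $\cE(\delta)$ be the infimum of the numbers $e$ for which some estimator $T=T(X,\cK)$
satisfies
\[
  \PP_{A,B}(|T-\alpha|\le e)\ge0.9\qquad\text{for all }(A,B)\in\Theta(\delta).
\]
The probability is over $O$ and the sample. Define $\cE_*$ in the same way, with estimators
$T=T(X)$ and the set $\Theta$.

\begin{rem}[The eigenvectors of $A$]
The law of the sample eigenvalues does not depend on the eigenvectors of $A$. Our lower
bounds therefore apply also when $A$ is diagonal and the procedure uses only the sample
eigenvalues, which is the setting of the test in \cite{SV}.
\end{rem}

\begin{rem}[Ties]\label{r:ties}
The law of $X$ is continuous in $(A,B)$ for the total variation distance. Hence a bound on
the expectation of a bounded function of $X$ extends from any subset of $\Theta$ to its
closure. This allows us to use repeated spikes in the lower bounds.
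\end{rem}

\subsection{Conventions}

The letters $C$ and $c$ denote positive absolute constants. The constant $L$ is chosen
large, and $C_0$ is chosen large after $L$. In this section and in the proofs, $o(1)$ denotes
a quantity which is uniformly as small as we wish once $C_0$ is large. For example
$\eps=o(1)$ and $p/n=o(1)$. We write $Y\prec u$ on an event $\Xi$ when
$\E[|Y|\mathbf 1_\Xi]\le Cu$. The operator norm is $\|\cdot\|$ and the Frobenius norm is
$\|\cdot\|_F$. For a Hermitian $p\times p$ matrix $M$ we put $G_M(z)=p^{-1}\tr(z-M)^{-1}$.

\subsection{Known results for Gaussian and Haar matrices}

Let $Z\in\F^{N\times q}$ be standard Gaussian, with $q\le N$.
\begin{itemize}
\item[(F1)] For deterministic Hermitian $M$ and $u\ge q$, with probability at least
$1-e^{-10u}$,
\[
  \|Z^*MZ-(\tr M)I_q\|\le C\|M\|(\sqrt{Nu}+u).
\]
In particular the left side has expectation at most $C\|M\|\sqrt{Nq}$.
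\item[(F2)] If $q\le k\le p$ and $q\le p/C_0$, then with probability at least $1-2e^{-10q}$
all singular values of a $k\times q$ block of $O$ are within $C\sqrt{q/p}$ of $\sqrt{k/p}$.
\item[(F3)] Let $M$ be a deterministic complex $N\times N$ matrix, $z$ a standard Gaussian
vector, and $u,v$ two distinct columns of a Haar matrix of size $N$. Then
$\E|z^*Mz-\tr M|^2\le C\|M\|_F^2$ and
\[
  \E|u^*Mu-N^{-1}\tr M|^2+\E|v^*Mu|^2\le C\|M\|_F^2/N^2 .
\]
\end{itemize}
Fact (F1) is Bernstein's inequality combined with a net; see
\cite[Sections~2.8, 4.4 and 4.6]{Ver}. Fact (F2) follows from it, because $q$ columns of $O$
have the law of $Z(Z^*Z)^{-1/2}$ with $N=p$. Fact (F3) is the usual fourth-moment
computation. We also use the inequalities of Weyl and Lidskii and eigenvalue interlacing
\cite[Chapter~III]{Bh}.

\subsection{The population eigenvalues}

Let $a_i$ and $b_j$ be orthonormal eigenvectors of $A$ and of $B$ for the spikes. Put
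\[
  \tB=OBO^*,\qquad H=A+\tB,\qquad A'=A-\alpha a_1a_1^*,\qquad H'=A'+\tB .
\]
Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $H$. By (F2), the event
$\Omega=\{\|(a_i^*Ob_j)_{i,j}\|\le C\eps\}$ has probability at least $1-2e^{-10m}$.

\begin{lem}[First-order expansion]\label{l:pop}
Let $p\ge C_0K$, and allow ties among the spikes in $[1,3]$. The following hold on $\Omega$.
\begin{itemize}
\item[(a)] $\max_{j\le K}|\lambda_j-\theta_j|\le C\eps$ and
$\sum_{j\le K}|\lambda_j-\theta_j|\le Cm\eps$. The first bound remains true, for the
remaining spikes, if some spikes are deleted from $A$ or $B$.
\item[(b)] With $D=1+\dfrac1p\displaystyle\sum_{j=1}^s\frac{\beta_j}{\lambda_1-\beta_j}$,
we have $\lambda_1-\alpha D\prec\dfrac{\sqrt s}p+\dfrac{rs}{p^2}$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The nonzero eigenvalues of $H$ are those of the Gram matrix of the vectors
$\sqrt{\alpha_i}\,a_i$ and $\sqrt{\beta_j}\,Ob_j$. Its diagonal consists of the spikes, and its
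off-diagonal part has norm at most $C\eps$ and rank at most $2m$. Apply the inequalities of
Weyl and Lidskii. Deleting spikes amounts to taking a principal submatrix.

(b) We have $\|H'\|\le3+o(1)$ and $5\le\lambda_1\le7+o(1)$. Since $\lambda_1$ is an eigenvalue
of $H'+\alpha a_1a_1^*$ and not of $H'$,
\begin{equation}\label{e:secular}
  1/\alpha=a_1^*(\lambda_1-H')^{-1}a_1 .
\end{equation}
Let $R_0=(\lambda_1-\tB)^{-1}$ and let $P$ project onto the range of $A'$. The identity
\[
  (\lambda_1-H')^{-1}=R_0+R_0A'R_0+R_0A'(\lambda_1-H')^{-1}A'R_0
\]
gives $|1/\alpha-a_1^*R_0a_1|\le C\|PR_0a_1\|^2$. By (F3), for every $i\ge0$,
\[
  \E|a_1^*\tB^ia_1-p^{-1}\tr B^i|^2\le C9^is/p^2,\qquad
  \E\|P\tB^ia_1\|^2\le C9^irs/p^2 .
\]
Expand $R_0=\sum_i\lambda_1^{-i-1}\tB^i$, bound $\lambda_1$ below by $5$, and use Minkowski's
inequality. This yields $1/\alpha-G_B(\lambda_1)\prec\sqrt s/p+rs/p^2$. Since
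$\lambda_1G_B(\lambda_1)=D$, multiplication by $\alpha\lambda_1$ finishes the proof.
\end{proof}

\subsection{The sample eigenvalues}

Put $\ell_j=1+\lambda_j$. In an eigenbasis of $\Sigma$ we have
$X=\diag(\ell_j)^{1/2}Z^*$, where $Z=(z_1,\dots,z_p)$ is an $n\times p$ standard Gaussian
matrix independent of $O$. Let $\hl_1\ge\dots\ge\hl_p$ be the eigenvalues of
$\widehat\Sigma=XX^*/n$. For $0\le k\le K$ define
\[
  W_k=\frac1n\sum_{j>k}\ell_jz_jz_j^*,\qquad
  \widehat g_k(t)=\frac1n\Bigl(\sum_{j>k}\frac1{t-\hl_j}+\frac{n-p+k}t\Bigr),\qquad
  \zeta_k(t)=\frac1{\widehat g_k(t)}-1 .
\]
The nonzero eigenvalues of $W_0$ are the $\hl_j$, so
$\widehat g_0(t)=n^{-1}\tr(t-W_0)^{-1}$. In the same basis, the Schur complement formula gives
\begin{equation}\label{e:schur}
  t\,[(t-\widehat\Sigma)^{-1}]_{jj}=\frac1{1-\ell_j\kappa_j(t)},\qquad
  \kappa_j(t)=\frac1nz_j^*\Bigl(t-W_0+\frac{\ell_j}nz_jz_j^*\Bigr)^{-1}z_j .
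\end{equation}
Set $\tl_1=\zeta_1(\hl_1)$ and $\tl_j=\zeta_K(\hl_j)$ for $2\le j\le K$, and let
\[
  x=\frac1p\sum_{j=2}^p\frac1{\lambda_1-\lambda_j},\qquad
  \widehat x=\frac{\hl_1}{1+\tl_1}\cdot\frac1p\sum_{j=2}^p\frac1{\hl_1-\hl_j}.
\]
By (F1), the event $\Omega'=\Omega\cap\{\|Z^*Z/n-I_p\|\le C\sqrt{p/n}\}$ has probability at
least $0.99$. On it $\hl_j=\ell_j+o(1)$ for all $j$. Hence $\tl_j=\theta_j+o(1)$, and both $x$
and $\widehat x$ equal $1/\alpha+o(1)$. The following sharper bounds are proved in
Appendix~\ref{a:sample}.

\begin{prop}[Removing the sampling bias]\label{p:sample}
If $p\ge C_0K$ and $n\ge C_0p$, then on $\Omega'$,
\[
  \tl_1-\lambda_1\prec n^{-1/2},\qquad
  \max_{j\le K}|\tl_j-\lambda_j|\prec\sqrt{K/n},\qquad
  \widehat x-x\prec n^{-1/2}+p^{-1}.
\]
\end{prop}

\section{Main results}\label{s:main}

\subsection{The minimax theorem}

\begin{thm}[Minimax error for the leading spike]\label{t:main}
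There are absolute constants $L$ and $C_0$ such that, in the model of
Section~\ref{ss:model}, the following hold whenever $p\ge C_0K$ and $n\ge C_0p$.
\begin{itemize}
\item[(i)] If $0\le\delta\le\eps/4$, then
$\displaystyle\cE(\delta)\asymp\frac1{\sqrt n}+\frac{\sqrt s}p+\frac{m\sqrt K}{p^{3/2}}$.
\item[(ii)] If $L\eps\le\delta\le1/2$, then
$\displaystyle\cE(\delta)\asymp\frac1{\sqrt n}+\frac{\sqrt s}p$.
\item[(iii)] Without labels,
$\displaystyle\cE_*\asymp\frac1{\sqrt n}+\frac{\sqrt s}p+\frac mp$.
\end{itemize}
The implied constants are absolute, and the upper bounds are attained by estimators which
use the data only through the sample eigenvalues.
\end{thm}

\subsection{An example: two splittings of one covariance matrix}\label{ss:ex}

Let $\eta\in(0,1/10]$ be a small absolute constant, and suppose that
$q=\lfloor\eta^2m\rfloor\ge1$. Let $\gamma\in[5.5,6.5]$ and $h\in(0,1/2]$. Since $q/p$ is
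small, there is $\alpha_0$ close to $\gamma$ such that
\begin{equation}\label{e:alpha0}
  \alpha_0+\frac qp\,\frac{2\alpha_0}{\alpha_0-2}=\gamma .
\end{equation}
Fix a unit vector $a$ and an orthogonal projection $P_A$ of rank $r-1-q$ with $P_Aa=0$. Let
$P_B,Q_+,Q_-$ be independent uniformly distributed orthogonal projections of ranks
$s-q,q,q$. Put
\[
  A_0=\alpha_0aa^*+(2+3\eps)P_A,\qquad B_0=(2-3\eps)P_B,\qquad S_\pm=(2\pm h)Q_\pm,
\]
and group these four matrices in two ways:
\[
  A^\pm=A_0+S_\pm,\qquad B^\pm=B_0+S_\mp .
\]
Then $A^++B^+=A^-+B^-$. For each sign, $B^\pm$ is independent of $A^\pm$ and its law is
invariant under conjugation. Hence a Gaussian sample with covariance $A^++B^++I_p$ follows the
model \eqref{e:model} conditionally on $A^+$ and the spectrum of $B^+$. The same sample also
follows it conditionally on $A^-$ and the spectrum of $B^-$.

\begin{prop}[Same covariance, same labels, different leading spikes]\label{p:ex}
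Let $p\ge C_0K$. Outside an event of probability at most $C(q^{-1/2}+\eps^2)/h$, the
following hold.
\begin{itemize}
\item[(a)] The matrices $A^\pm$ and $B^\pm$ have ranks $r$ and $s$. The largest eigenvalue
$\alpha^\pm$ of $A^\pm$ lies in $(5,7)$, all other spikes lie in $(1,3)$, and
\[
  \alpha^-\le\gamma-\frac{hq}{2p},\qquad \alpha^+\ge\gamma+\frac{hq}{2p}.
\]
\item[(b)] If $h=\eta\eps$, both pairs have separation larger than $\eps/4$, and both have the
label set
\[
  \cK_0=\{1,\dots,r-q\}\cup\{r+1,\dots,r+q\}.
\]
\end{itemize}
\end{prop}

\subsection{Application to tests for a spike}

\begin{thm}[No power below the splitting error]\label{t:test}
There are absolute constants $c,C>0$ with the following property. Let $p\ge C_0K$, $n\ge1$,
$\gamma\in[5.5,6.5]$ and $\Delta=cm\sqrt K/p^{3/2}$. Every test $\psi=\psi(X,\cK)\in[0,1]$
satisfies
\[
  \inf_{\Theta(\eps/4),\ \alpha\ge\gamma+\Delta}\E\psi
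  \ \le\ \sup_{\Theta(\eps/4),\ \alpha\le\gamma-\Delta}\E\psi
  +C\Bigl(\sqrt{\frac Kp}+\sqrt{\frac p{rs}}\Bigr).
\]
\end{thm}

\begin{cor}[The rank threshold]\label{c:rank}
Let $r=s=k$ with $k/p\to0$, and fix $\gamma\in[5.5,6.5]$. Consider tests of $\alpha\le\gamma$
with known labels, where size and power are taken in the worst case over $\Theta$.
\begin{itemize}
\item[(i)] If $k=O(\sqrt p)$ and $n\ge p^2/k$, there is a constant $M$ such that, for large
$p$, some test has size at most $0.1$ and power at least $0.9$ against
$\alpha\ge\gamma+M\sqrt k/p$.
\item[(ii)] If $k/\sqrt p\to\infty$, then for every $M>0$, all sample sizes and all tests, the
power against $\alpha\ge\gamma+M\sqrt k/p$ exceeds the size by at most a quantity tending to
zero.
\end{itemize}
\end{cor}

\section{Proofs}\label{s:proofs}

We first analyze the example, and then complete the lower bounds. The upper bounds come last.

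\subsection{Proof of Proposition~\ref{p:ex}}

\step{Step 1: the leading spikes.}
Apply the Gram matrix bound of Lemma~\ref{l:pop}(a) to the pairs $(A_0,S_\pm)$ and
$(B_0,S_\mp)$. In each pair the smaller rank is $q$. With probability at least
$1-Ce^{-10q}$, this gives the stated ranks and intervals. On the same event,
Lemma~\ref{l:pop}(b) for $(A_0,S_\pm)$ gives
\[
  \alpha^\pm-\alpha_0-\frac qp\,\frac{\alpha_0(2\pm h)}{\alpha^\pm-(2\pm h)}
  \prec\frac{\sqrt q}p+\frac{q\eps^2}p .
\]
In particular $\alpha^\pm-\alpha_0\prec q/p\le\eps^2$, so we may replace $\alpha^\pm$ by
$\alpha_0$ in the denominator. The function $y\mapsto\alpha_0y/(\alpha_0-y)$ has derivative at
least $1$ on $[1,3]$. By Markov's inequality, the error is below $hq/(2p)$ outside an event of
probability at most $C(q^{-1/2}+\eps^2)/h$. With \eqref{e:alpha0}, this proves (a).

\step{Step 2: the other spikes.}
Let $h=\eta\eps$, $\rho_A=(r-1-q)/K$ and $\rho_B=(s-q)/K$. Note that
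$\sqrt{q/p}\le\eta\eps$. By (F2), (F3) and Chebyshev's inequality, the following hold outside
an event of probability at most $C/q$. We have $\|Q_\pm a\|\le2\eta\eps$, and the $q$ singular
values of the overlap matrix between the ranges of $P_A$ and $Q_\pm$ equal
$\eps(\sqrt{\rho_A}+O(\eta))$. The same holds for $P_B$, with $\rho_B$.

Choose the singular vectors as bases of the two ranges. The Gram matrix of $A^\pm$ is then
within $C(\eta+\eps)\eps$ in norm of $(\alpha_0)\oplus(2I+\eps N_A)$, and that of $B^\pm$ is
within the same distance of $2I+\eps N_B$, where
\[
  N_A=\begin{pmatrix}3&2\sqrt{\rho_A}\\2\sqrt{\rho_A}&0\end{pmatrix}^{\oplus q}
      \oplus3I_{r-1-2q},\qquad
  N_B=\begin{pmatrix}-3&2\sqrt{\rho_B}\\2\sqrt{\rho_B}&0\end{pmatrix}^{\oplus q}
      \oplus(-3)I_{s-2q}.
\]
These matrices do not depend on the sign. Put $d(\rho)=\frac12(\sqrt{9+16\rho}-3)$. By
concavity, $\rho\le d(\rho)\le1$ on $[0,1]$. In decreasing order, the eigenvalues of $N_A$ and
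$N_B$ form four groups:
\begin{center}
\begin{tabular}{@{}lcccc@{}}
\toprule
matrix & $N_A$ & $N_B$ & $N_A$ & $N_B$\\
value & $\ge3$ & $d(\rho_B)$ & $-d(\rho_A)$ & $\le-3$\\
number & $r-1-q$ & $q$ & $q$ & $s-q$\\
\bottomrule
\end{tabular}
\end{center}
Since $d(\rho_A)+d(\rho_B)\ge\rho_A+\rho_B\ge1/2$, consecutive groups are at least $1/2$ apart.
Choose $\eta$ and $C_0$ so that $C(\eta+\eps)\le1/10$. Weyl's inequality then proves (b).
\qed

\subsection{Proof of Theorem~\ref{t:test}}

If $q=0$, then $p/(rs)\ge1/m\ge\eta^2$ and the claim is trivial. Otherwise $q\asymp m$. Take
$h=\eta\eps$ in the example, and choose $c$ so that $\Delta\le hq/(2p)$. Since
$q\eps^2\asymp rs/p$, the exceptional event has probability
$\xi\le C(\eps+\sqrt{p/(rs)})$.

Let $X$ be the common sample of the example, and let $I$ and $S$ be the infimum and the
supremum in the theorem. Condition first on the parameters with sign $+$, and then on those
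with sign $-$. Proposition~\ref{p:ex} and Remark~\ref{r:ties} give
\[
  I-\xi\le\E\,\psi(X,\cK_0)\le S+\xi .
\]
This is the claim. \qed

\subsection{Proof of the lower bounds in Theorem~\ref{t:main}}

It suffices to obtain each term separately. Since $\cE_*\ge\cE(\delta)\ge\cE(1/2)$ for
$\delta\le1/2$, we prove the first two terms for $\cE(1/2)$.

\subsubsection{The sample error}

Take two parameters of $\Theta(1/2)$ which differ only in their leading spikes, $6$ and
$6+u$. They have the same labels. Given $O$, the two covariance matrices are at least $I_p$ and
differ by $ua_1a_1^*$, so the Kullback--Leibler divergence between the samples is at most
$nu^2$. For $u=1/(2\sqrt n)$, Pinsker's inequality bounds the total variation distance by
$1/2$. An estimator with error less than $u/2$ with probability $0.9$ would force this distance
to be at least $0.8$. Hence $\cE(1/2)\ge1/(4\sqrt n)$.

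\subsubsection{The Haar error}

The trace of $\Sigma$ reveals the sum of the spikes, so moving $\alpha$ alone cannot give a
bound valid for all $n$. We use a prior on all the spikes, and we reveal everything except one
angle. Let $\nu=\dim_{\mathbb R}\F$.

\step{Step 1: the prior.}
Let $D_0$ be the $K\times K$ diagonal matrix with first entry $6$, next $r-1$ entries $5/2$,
and last $s$ entries $3/2$. Let $Y=p^{-1/2}Z_0D_0^{1/2}$, with $Z_0$ a $p\times K$ standard
Gaussian matrix. Split $Y=(Y_A,Y_B)$ after column $r$, and set $A=Y_AY_A^*$ and
$\tB=Y_BY_B^*$. Then $\tB$ is invariant in law and independent of $A$, so this defines a prior
on the model. By (F1), the event $\Xi=\{\|Z_0^*Z_0/p-I\|\le1/100\}$ has probability at least
$0.99$. On $\Xi$ the pair belongs almost surely to $\Theta(1/2)$, its label set is
$\{1,\dots,r\}$, and
\begin{equation}\label{e:xi}
  \alpha,\lambda_1\in[5.9,6.1],\qquad\lambda_2\le2.6 .
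\end{equation}
Let $T=T(X,\{1,\dots,r\})$ be any estimator. We may assume that $T\in[5,7]$.

\step{Step 2: the hidden angle.}
Write $\Gamma=Y^*Y=V\Lambda V^*$, where $\Lambda=\diag(\lambda_1,\dots,\lambda_K)$ and the
columns of $V$ have independent uniform signs or phases. By the Wishart density, the
conditional density of $V$ given $\Lambda$, with respect to the Haar measure, is proportional to
$\exp(-\frac{\nu p}2\tr D_0^{-1}V\Lambda V^*)$. By left invariance, $Y=U\Lambda^{1/2}V^*$ with
$U$ a uniform orthonormal $K$-frame independent of $(\Lambda,V)$. Thus $X$ is a function of
$\Lambda$, $U$ and the sampling noise.

Write the first column of $V$ as $u\cos\phi+v\sin\phi$, with unit vectors $u\in\F^r\oplus0$ and
$v\in0\oplus\F^s$, and $0<\phi<\pi/2$. Put
\[
  J=vu^*-uv^*,\qquad V_0=e^{-\phi J}V,\qquad\Gamma_0=V_0\Lambda V_0^* .
\]
Under the Haar measure, $\phi$, $u$ and $v$ are independent. Given them, $V_0$ is uniform among
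the isometries with first column $u$. So under that measure $\phi$ is independent of
$(u,v,V_0)$. Let $\mathcal G$ be generated by $\Lambda,u,v,V_0,U$ and the sampling noise. Then
$T$ is $\mathcal G$-measurable, and the density of $\phi$ given $\mathcal G$ is
\[
  f(\phi)\propto(\sin\phi)^{\nu s-1}(\cos\phi)^{\nu r-1}
  \exp\Bigl(-\frac{\nu p}2\tr D_0^{-1}e^{\phi J}\Gamma_0e^{-\phi J}\Bigr).
\]

\step{Step 3: estimating $\alpha$ means estimating $\sin^2\phi$.}
The number $\alpha$ is the largest eigenvalue of the compression of $\Gamma$ to $\F^r\oplus0$,
hence of the compression of $\Gamma_0$ to $e^{-\phi J}(\F^r\oplus0)$. The latter space is
spanned by $u\cos\phi-v\sin\phi$ and $E=(\F^r\oplus0)\cap u^\perp$. Since
$\Gamma_0u=\lambda_1u$, the compressions of $\Gamma_0$ to $\F v\oplus E$ and to this space have
the forms
\[
  \begin{pmatrix}d&b^*\\b&M\end{pmatrix}
  \qquad\text{and}\qquad
  \begin{pmatrix}\lambda_1-(\lambda_1-d)\sin^2\phi&-b^*\sin\phi\\-b\sin\phi&M\end{pmatrix},
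\]
where $b$ and $M$ are absent if $r=1$. The Schur complement formula gives
\[
  \sin^2\phi=F(\alpha),\qquad F(y)=\frac{\lambda_1-y}{\lambda_1-d-b^*(y-M)^{-1}b}.
\]
The function $F$ is $\mathcal G$-measurable. The first matrix above has its spectrum in
$[0,\lambda_2]$, so on $\Xi$ we have $d,\|M\|\le2.6$ and $\|b\|\le1.3$. For $y\in[5,7]$ the
denominator of $F$ then lies in $[2,7]$, and $F$ is $C$-Lipschitz. By \eqref{e:xi},
$\phi\le\pi/4$ on $\Xi$. Moreover, on $\Xi$,
\[
  7\sin^2\phi\ge\lambda_1-\alpha\ge a_1^*\tB a_1 .
\]
The last variable has the law of $\frac3{2\nu p}\chi^2_{\nu s}$, and
$\PP(\chi^2_k\le tk)\le(et)^{k/2}$ for $0<t<1$. Hence there is an absolute $c_1\in(0,1)$ such that
$\phi_0=c_1\sqrt{s/p}$ satisfies $\PP(\Xi\cap\{\phi<\phi_0\})\le0.01$.

\step{Step 4: the angle cannot be estimated.}
Suppose $\lambda_1\le7$. Since $J$ has rank two and norm one, the trace in the formula for $f$
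has a second derivative in $\phi$ bounded by $C$. Hence on $[\phi_0/2,\pi/3]$,
\[
  (\log f)''\ge-\frac{\nu s}{\sin^2\phi}-\frac{\nu r}{\cos^2\phi}-Cp\ge-C'p .
\]
Start from $\phi\in[\phi_0,\pi/4]$, and integrate $f$ over an interval of length
$w=c_1/(2\sqrt p)$, on a side where the tangent to $\log f$ does not decrease. This gives
$1\ge f(\phi)\,w\,e^{-C'pw^2/2}$. Thus $f\le C\sqrt p$ on $[\phi_0,\pi/4]$.

On $\Xi\cap\{\phi\ge\phi_0\}$, the inequality $|T-\alpha|\le c_2\sqrt s/p$ implies
$|\sin^2\phi-F(T)|\le Cc_2\sqrt s/p$. This confines $\phi$ to a $\mathcal G$-measurable
subinterval of $[\phi_0,\pi/4]$ of length at most $Cc_2\sqrt s/(p\phi_0)\le C''c_2/\sqrt p$.
Therefore
\[
  \PP\bigl(\Xi\cap\{|T-\alpha|\le c_2\sqrt s/p\}\bigr)\le0.01+Cc_2 .
\]
If $T$ had this accuracy with probability $0.9$ on all of $\Theta(1/2)$, the left side would be
at least $0.9\cdot0.99-0.01$. For small $c_2$ this is impossible, so
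$\cE(1/2)\ge c_2\sqrt s/p$.

\subsubsection{The splitting error}

Let $C_1$ be a large constant. If $rs\le C_1p$, then $mK\le2rs$ gives
$m\eps/p\le C\sqrt s/p$, and nothing remains to be proved in (i). Let $rs>C_1p$. If $T$ had
error less than $\Delta$ with probability $0.9$ on $\Theta(\eps/4)$, the test
$\mathbf 1\{T>6\}$ would contradict Theorem~\ref{t:test} with $\gamma=6$. Hence
$\cE(\eps/4)\ge\Delta$, which completes the lower bound in (i).

For (iii), the case $m\le C_1$ is covered by the Haar error. If $m>C_1$, take $h=1/2$ and
$\gamma=6$ in Proposition~\ref{p:ex}(a). The exceptional probability is then below $0.1$. The
argument for Theorem~\ref{t:test}, applied to $\mathbf 1\{T(X)>6\}$, gives
$\cE_*\ge q/(4p)\ge cm/p$. \qed

\subsection{Proof of the upper bounds in Theorem~\ref{t:main}(i) and (iii)}

By Markov's inequality, it is enough to prove a bound $T-\alpha\prec u$ on an event of
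probability at least $0.95$. Here we use $\Omega'$. Estimators are set to $6$ whenever their
formula is undefined.

For $2\le j\le K$ let $f_j=\theta_j/(\lambda_1-\theta_j)$ and
$\widetilde f_j=\tl_j/(\tl_1-\tl_j)$. Lemma~\ref{l:pop}(a) and Proposition~\ref{p:sample} give
$\max_j|\widetilde f_j-f_j|\prec\eps$. The definition of $D$ and the second bound of
Lemma~\ref{l:pop}(a) give
\[
  D=1+\frac1p\sum_{j\notin\cK}f_j,\qquad
  \lambda_1x=1+\frac1p\sum_{j=2}^Kf_j+O\Bigl(\frac{1+m\eps}p\Bigr).
\]
We estimate individually only the spikes of the smaller family:
\[
  \widehat D=1+\frac1p\sum_{j\notin\cK}\widetilde f_j\quad\text{if }s\le r,\qquad
  \widehat D=\tl_1\widehat x-\frac1p\sum_{j\in\cK\setminus\{1\}}\widetilde f_j
  \quad\text{if }s>r .
\]
Each sum has at most $m$ terms, so $\widehat D-D\prec n^{-1/2}+(1+m\eps)/p$. Also
$\widehat D=1+o(1)$ and $rs/p^2\le m\eps/p$. By Lemma~\ref{l:pop}(b), the estimator
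$T=\tl_1/\widehat D$ satisfies
\[
  T-\alpha\prec n^{-1/2}+\sqrt s/p+m\eps/p .
\]
This proves (i). For (iii), drop the sum from the definition of $\widehat D$. The estimator no
longer uses $\cK$, and it changes by at most $Cm/p$. \qed

\subsection{Proof of the upper bound in Theorem~\ref{t:main}(ii)}

If $K\le\sqrt p$, then $m\eps/p\le\sqrt s/p$ and the previous estimator suffices. So assume
$K>\sqrt p$. Since $\Theta(\delta)$ decreases with $\delta$, we may take $\delta=L\eps=o(1)$.
We will often use $K/(p\delta^2)=L^{-2}$.

\subsubsection{A contour formula for the Haar shift}

For a finite set $S\subset\mathbb R$, let $U(S)\subset\mathbb C$ be the union of the closed
rectangles $I\times[-\delta/5,\delta/5]$, where $I=[k\delta/5,(k+1)\delta/5]$, $k\in\mathbb Z$,
and $\dist(I,S)<\delta/5$. Its boundary, which we orient positively, is at distance at least
$\delta/5$ from $S$. The real parts of its points are within $2\delta/5$ of $S$.

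Let $U=U(\{\beta_1,\dots,\beta_s\})$ and $\cC=\partial U$. This cycle winds once around each
batch spike and around no signal spike, and it stays $\delta/5$ away from all spikes. Its length
is at most $C$. Its vertical sides are at least $\delta/5$ apart, so
\begin{equation}\label{e:int}
  \int_\cC\frac{|dz|}{|z-t|^2}\le\frac C\delta
  \qquad\text{for real $t$ with }\dist(t,\cC)\ge\delta/10 .
\end{equation}
The open set
\[
  \cD=\{z:\ \dist(z,[1,3])<\delta,\ \min_j|z-\theta_j|>\delta/10\}
\]
contains the $\delta/20$-neighborhood of $\cC$. On $\Omega$, for large $L$, the nonzero
eigenvalues of each $M\in\{H,H',A',B\}$ are within $\delta/100$ of the spikes. Hence
\begin{equation}\label{e:G}
  |G_M(z)-1/z|\le CK/(p\delta)=o(1),\qquad|G_M'(z)|\le C\qquad(z\in\cD).
\end{equation}
So $\operatorname{Re}G_M\ge1/3-o(1)$ on $\cD$, while $x\le1/5+o(1)$. All logarithms below are
principal logarithms of numbers with real part at least $1/10$. On that half-plane the
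logarithm is analytic and Lipschitz.

\begin{prop}[The Haar shift as a contour integral]\label{p:contour}
Let $(A,B)\in\Theta(L\eps)$ and $p\ge C_0K$. On $\Omega$,
\[
  \lambda_1-\alpha-\Phi\prec\frac{\sqrt s}p,\qquad\text{where}\quad
  \Phi=\frac1{2\pi i}\oint_\cC\log\bigl(G_H(z)-x\bigr)\,dz .
\]
\end{prop}

The proof is in Appendix~\ref{a:contour}. Informally, the shift is the $R$-transform of $B$ at
$x$. The $R$-transforms of $A$ and $B$ add up to that of $H$, and under our separation a
contour integral tells their singularities apart. It remains to estimate $\Phi$.

\subsubsection{Estimation of the contour integral}

Write $g=\widehat g_0$ and $\zeta=\zeta_0$. Define
$\widehat\cC=\partial U(\{\hl_j:j\le K,\ j\notin\cK\})$ and
\[
  \widehat G(t)=t\,g(t)\,G_{\widehat\Sigma}(t),\qquad
  \widehat\Phi=\frac1{2\pi i}\oint_{\widehat\cC}
  \log\bigl(\widehat G(t)-\widehat x\bigr)\zeta'(t)\,dt,\qquad
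  T=\tl_1-\widehat\Phi .
\]
The number $\widehat\Phi$ is real by symmetry. We work on
$\Omega''=\Omega'\cap\{\max_j|\tl_j-\theta_j|\le\delta/100\}$. Since
$\max_j|\tl_j-\theta_j|\prec\eps$ on $\Omega'$, we have $\PP(\Omega'')\ge0.99-C/L\ge0.95$.

\step{Step 1: changing the contour.}
On the rectangle $[1.5,4.5]\times[-1,1]$ we have $\zeta_K(t)=t-1+o(1)$ and $\zeta_K'=1+o(1)$.
Hence, there,
\[
  |\zeta_K(t)-\theta_j-(t-\hl_j)|\le(|t-\hl_j|+\delta)/100\qquad(2\le j\le K).
\]
It follows that sample eigenvalues with different labels are at least $0.9\delta$ apart, so
$\widehat\cC$ stays $\delta/5$ away from every $\hl_j$. On $\widehat\cC$, the function
$g-\widehat g_K$ is then bounded by $C\delta/L^2$, and its derivative by $C/L^2$. Thus
$|\zeta-\zeta_K|\le\delta/100$, $|\zeta'|\le C$, and
\[
  |\zeta(t)-\theta_j-(t-\hl_j)|\le\tfrac14|t-\hl_j|
  \qquad(t\in\widehat\cC,\ 2\le j\le K).
\]
So the cycle $\zeta(\widehat\cC)$ lies in $\cD$, and it has the same winding number as $\cC$
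around every $\theta_j$. The two cycles are therefore homologous in $\cD$. Also
$\widehat G(t)=1/(t-1)+o(1)$ on $\widehat\cC$. Cauchy's theorem gives
\begin{equation}\label{e:Phi}
  |\widehat\Phi-\Phi|\le C|\widehat x-x|+C\int_{\widehat\cC}|\Psi(t)|\,|dt|,\qquad
  \Psi(t)=\widehat G(t)-G_H(\zeta(t)),
\end{equation}
and $|\Psi|\le C$ on $\widehat\cC$.

\step{Step 2: a pointwise bound.}
Fix a nonreal $t$, and work on $\Xi_t=\Omega''\cap\{t\in\widehat\cC\}$. We have
$1/(\zeta-\lambda_j)=g/(1-\ell_jg)$. Together with \eqref{e:schur}, this gives
\[
  \Psi(t)=\frac1p\sum_{j=1}^pc_j(\kappa_j-g),\qquad
  c_j=\frac{t\ell_j[(t-\widehat\Sigma)^{-1}]_{jj}}{\zeta-\lambda_j}.
\]
For $j\le K$ we have $|c_j|\le C/\delta^2\le Cp/K$. For the other indices,
\[
  \sum_{j>K}|c_j|^2\le C\|(t-\widehat\Sigma)^{-1}\|_F^2\le C(p+K/\delta^2)\le Cp .
\]
Hence
\[
  |\Psi(t)|\le\frac CK\sum_{j\le K}|\kappa_j-g|
  +C\Bigl(\frac1p\sum_{j>K}|\kappa_j-g|^2\Bigr)^{1/2}.
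\]
Let $Q=(t-W_0)^{-1}$, let $Q_j$ be the resolvent in the definition of $\kappa_j$, and let
$y=|\operatorname{Im}t|$. The matrix $Q-Q_j$ has rank one and norm at most $2/y$, so
$|n^{-1}\tr Q_j-g|\le2/(ny)$. On $\Xi_t$ we have $\|Q\|_F\le C\sqrt n$. Thus $\Xi_t$ is contained
in $\{\|Q_j\|_F\le C\sqrt n+2/y\}$, an event independent of $z_j$. By (F3), the $L^2$ norm of
$(\kappa_j-g)\mathbf 1_{\Xi_t}$ is at most $C(n^{-1/2}+1/(ny))$. Therefore
\[
  \E\bigl[|\Psi(t)|\mathbf 1_{\Xi_t}\bigr]\le Cn^{-1/2}+C\min\{1,1/(ny)\}.
\]

\step{Step 3: integration.}
On $\Omega''$, the cycle $\widehat\cC$ lies in a deterministic grid. This grid consists of two
horizontal segments of bounded length at heights $\pm\delta/5$, and of at most $C/\delta$
vertical segments joining them. Integrating the last bound over the grid gives
\[
  \int_{\widehat\cC}|\Psi(t)|\,|dt|\prec\frac1{\sqrt n}+\frac{\log n}{n\delta}
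  \le\frac C{\sqrt n},
\]
because $K>\sqrt p$ implies $\delta\ge p^{-1/4}\ge n^{-1/4}$. By \eqref{e:Phi} and
Propositions~\ref{p:sample} and~\ref{p:contour}, we conclude that
$T-\alpha\prec n^{-1/2}+\sqrt s/p$. \qed

\subsection{Proof of Corollary~\ref{c:rank}}

In case (i), Theorem~\ref{t:main}(i) gives an estimator $T$ with error at most
$e=O(\sqrt k/p)$ with probability $0.9$. Reject when $T>\gamma+e$. In case (ii), the number
$\Delta\asymp(k/p)^{3/2}$ eventually exceeds $M\sqrt k/p$, and the remainder in
Theorem~\ref{t:test} tends to zero. \qed

\section{Discussion}\label{s:disc}

\subsection{What the transition means for estimation}

For fixed ranks, the transition at $p^2\asymp n$ found in \cite{SV} belongs to the estimation
problem itself. Beyond it, further samples do not improve the order of the minimax error.

For $r=s=k\gg\sqrt p$ and no separation, the limit is set by the splitting error, and a
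fluctuation theorem is no longer enough to calibrate a uniformly valid test. When
$k\gg p^{2/3}$, this error dominates for every $n\ge C_0p$. When $k$ is a small fixed fraction of
$p$, no estimator is uniformly consistent, although the spike is isolated and all labels are
known. A separation of $L\sqrt{K/p}$ restores the rate $n^{-1/2}+\sqrt k/p$ in all these cases.

\subsection{Limits of the results and open questions}

\emph{The critical separation.} We locate it only up to a constant factor. We do not know
whether the rate changes at a single multiple of $\sqrt{K/p}$.

\emph{Particular label sets.} Theorem~\ref{t:main}(i) is a worst case over the label sets, and
our example uses four alternating groups. We do not determine the rate when all signal spikes
lie above all batch spikes and the separation is small.

\emph{The assumptions.} We treat an isolated leading signal spike, Gaussian samples, and a known
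noise variance. The lower bounds remain valid in any larger model. The upper bounds are proved
only under these assumptions, and only when $p/K$ and $n/p$ exceed a constant.

\appendix

\section{Proof of Proposition~\ref{p:sample}}\label{a:sample}

We condition on a value of $O$ in $\Omega$. Let $k\in\{1,K\}$, and put
$(u_1,t_1)=(4.5,5.5)$ and $(u_K,t_K)=(1.25,1.75)$. On $\Omega'$ we have $\|W_k\|\le u_k$ and
$\hl_k\ge t_k$.

\step{Step 1: a uniform bound.}
Let $Z_k=(z_1,\dots,z_k)$ and
\[
  N_k(t)=n^{-1}Z_k^*(t-W_k)^{-1}Z_k,\qquad g_k(t)=n^{-1}\tr(t-W_k)^{-1}.
\]
The matrix $W_k$ is independent of $Z_k$. On $\{\|W_k\|\le u_k\}$, expand
$(t-W_k)^{-1}=\sum_it^{-i-1}W_k^i$ and apply (F1) to each $W_k^i$. Since $u_k<t_k$, this gives
\begin{equation}\label{e:unif}
  \sup_{t\ge t_k}\|N_k(t)-g_k(t)I_k\|\prec\sqrt{k/n}.
\end{equation}

\step{Step 2: the spikes.}
Let $D_k=\diag(\ell_1,\dots,\ell_k)$ and $t\ge t_k$. By Sylvester's law of inertia, the matrices
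$t-W_0$ and $I_k-D_k^{1/2}N_k(t)D_k^{1/2}$ have the same numbers of negative and of zero
eigenvalues. So for $j\le k$, the $j$-th largest eigenvalue of $D_k^{1/2}N_k(\hl_j)D_k^{1/2}$
equals $1$. Weyl's inequality and \eqref{e:unif} give
\begin{equation}\label{e:gk}
  \max_{j\le k}|g_k(\hl_j)-1/\ell_j|\prec\sqrt{k/n}.
\end{equation}
By interlacing, the $i$-th eigenvalue of $W_k$ lies in $[\hl_{i+k},\hl_i]$ for $i\le p-k$. As it is
also at most $u_k$, we get $|g_k(t)-\widehat g_k(t)|\le Ck/n$ for $t\ge t_k$. Taking reciprocals
in \eqref{e:gk} proves the first two claims.

\step{Step 3: the trace.}
Let $S$ be $\widehat\Sigma$ without its first row and column. Formula \eqref{e:schur} holds for
$S$, with $W_1$ in place of $W_0$. Call the resulting quadratic forms $\kappa_j^\circ$,
$2\le j\le p$. Removing $z_j$ from $W_1$ changes $g_1$ by $O(1/n)$. So the argument of Step~1,
applied to $z_j$, gives $\sup_{t\ge t_1}|\kappa_j^\circ(t)-g_1(t)|\prec n^{-1/2}$. By
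\eqref{e:gk}, $\kappa_j^\circ(\hl_1)-1/\ell_1\prec n^{-1/2}$. The numbers
\[
  \frac1{1-\ell_j\kappa_j^\circ(\hl_1)}=\hl_1[(\hl_1-S)^{-1}]_{jj}
  \qquad\text{and}\qquad\frac1{1-\ell_j/\ell_1}
\]
are both bounded on $\Omega'$, so their difference is $\prec n^{-1/2}$. Averaging over $j$ gives
\[
  p^{-1}\hl_1\tr(\hl_1-S)^{-1}-\ell_1x\prec n^{-1/2}.
\]
By interlacing, $\tr(\hl_1-S)^{-1}=\sum_{j\ge2}(\hl_1-\hl_j)^{-1}+O(1)$. Dividing by $1+\tl_1$
and using the first claim proves the third. \qed

\section{Proof of Proposition~\ref{p:contour}}\label{a:contour}

We work on $\Omega$, and we first treat $H'$ in place of $H$. Put $R=(z-H')^{-1}$, $G=G_{H'}$
and $x'=G(\lambda_1)=1/\alpha+o(1)$. Let $\cC_1$ be the circle $|z-6|=2$.

Let $y_A(z)$ and $y_B(z)$ be the normalized traces of the compressions of $R$ to $\ker A'$ and
to $\ker\tB$. Put $\omega_A=1/y_A$ and $\omega_B=1/y_B$. On $\cC$, and on and inside $\cC_1$,
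the matrix $R-z^{-1}I$ and its derivative have rank at most $K$, and norms at most $C/\delta$
and $C/\delta^2$. So $\omega_A$ and $\omega_B$ are analytic there, and for large $L$,
\begin{equation}\label{e:omega}
  |\omega_A-z|+|\omega_B-z|\le\delta/100,\qquad|\omega_A'|+|\omega_B'|\le C .
\end{equation}

\step{Step 1: diagonal entries of the resolvent.}
Fix $z\in\cC\cup\cC_1$ and $2\le i\le r$. Put
\[
  A_i=A'-\alpha_ia_ia_i^*,\qquad R_i=(z-A_i-\tB)^{-1},\qquad y_i=a_i^*R_ia_i .
\]
The compression of $R_i-z^{-1}I$ to $\ker A_i$ equals that of $R_i-(z-A_i)^{-1}$, so it has rank
at most $s$. The law of $R_i$ is invariant under conjugation by the isometries of $\ker A_i$,
extended by the identity. The event $\{\|R_i\|\le C/\delta\}$ is invariant as well, and it
contains $\Omega$ by Lemma~\ref{l:pop}(a). We may therefore apply (F3) as if $a_i$ were uniform
on the unit sphere of $\ker A_i$ and independent of $R_i$. Moreover, $R-R_i$ has rank one and norm
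at most $C/\delta$, and $\ker A_i=\ker A'\oplus\F a_i$. So the normalized trace of $R_i$ on
$\ker A_i$ is $y_A+O(1/(p\delta))$. Hence
\begin{equation}\label{e:yi}
  y_i-y_A\prec\frac{\sqrt s}{p\delta}.
\end{equation}
The Sherman--Morrison formula gives $a_i^*Ra_i=y_i/(1-\alpha_iy_i)$. Therefore
\[
  d_i:=a_i^*Ra_i-\frac1{\omega_A-\alpha_i}
  =(y_i-y_A)\,(1+\alpha_ia_i^*Ra_i)\,\frac{\omega_A}{\omega_A-\alpha_i}.
\]
We have $(z-\alpha_i)Ra_i=a_i+R\tB a_i$, and $\|R\tB a_i\|\le C\eps/\delta\le C$ on $\Omega$.
With \eqref{e:omega}, this bounds each of the last two factors by $C/|z-\alpha_i|$. Thus
\[
  d_i\prec\frac{\sqrt s}{p\delta|z-\alpha_i|^2}.
\]
Conjugation by $O^*$ exchanges the roles of $A'$ and $B$. So in the same way
\[
  d_j':=(Ob_j)^*R(Ob_j)-\frac1{\omega_B-\beta_j}\prec\frac{\sqrt r}{p\delta|z-\beta_j|^2}.
\]

\step{Step 2: approximate subordination.}
Define the analytic functions
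\[
  E_1=G-G_{A'}(\omega_A),\qquad E_2=G-G_B(\omega_B),\qquad E_3=\omega_A+\omega_B-z-1/G .
\]
Computing $\tr R$ in eigenbases of $A'$ and of $\tB$ gives $E_1=p^{-1}\sum_id_i$ and
$E_2=p^{-1}\sum_jd_j'$. In the same bases,
\[
  \tr(\omega_A-A')R=p+\sum_i(\omega_A-\alpha_i)d_i,\qquad
  \tr(\omega_B-\tB)R=p+\sum_j(\omega_B-\beta_j)d_j' .
\]
Add these identities and subtract $\tr(z-H')R=p$. The result is
\[
  pGE_3=\sum_i(\omega_A-\alpha_i)d_i+\sum_j(\omega_B-\beta_j)d_j' .
\]
Since $|G|\ge c$ on both contours, Step~1 and \eqref{e:int} give
\begin{equation}\label{e:E}
  \int_{\cC\cup\cC_1}\bigl(|E_1|+|E_2|+|E_3|\bigr)|dz|
  \prec\frac{r\sqrt s+s\sqrt r}{p^2\delta^2}\le\frac{2\sqrt s}p .
\end{equation}

\step{Step 3: the leading eigenvalue.}
On $\cC_1$ we have $\|R\|\le C$. Since $a_1\in\ker A'$, the argument for \eqref{e:yi} gives
$a_1^*Ra_1-y_A\prec\sqrt s/p$ there. The point $\lambda_1$ lies inside $\cC_1$, at distance at
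least $1/2$ from it. By Cauchy's formula, \eqref{e:secular} and \eqref{e:E}, each of
$\omega_A(\lambda_1)-\alpha$, $E_2(\lambda_1)$ and $E_3(\lambda_1)$ is $\prec\sqrt s/p$.

On $[4,8]$ we have $G_B(t)=1/t+o(1)$ and $G_B'\le-c$. So there is a unique $w\in[4,8]$ with
$G_B(w)=x'$, and $|\omega_B(\lambda_1)-w|\le C|E_2(\lambda_1)|$. The definition of $E_3$ now
gives
\begin{equation}\label{e:shift}
  \lambda_1-\alpha-(w-1/x')\prec\sqrt s/p .
\end{equation}

\step{Step 4: the contour integral.}
In $\oint_\cC\log(G-x')\,dz$, substitute
\[
  dz=d\omega_A+d\omega_B-d(1/G)-dE_3 .
\]
The term in $d(1/G)$ vanishes, because $G(\cC)$ lies in the half-plane
$\operatorname{Re}u>x'$, where $u^{-2}\log(u-x')$ has a primitive. The term in $dE_3$ is
$\prec\sqrt s/p$, by integration by parts, \eqref{e:G} and \eqref{e:E}. In the two other terms,
replace $G$ by $G_{A'}(\omega_A)$ and by $G_B(\omega_B)$ respectively. By \eqref{e:omega} and
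\eqref{e:E}, the cost is $\prec\sqrt s/p$. By \eqref{e:omega}, the cycles $\omega_A(\cC)$ and
$\omega_B(\cC)$ are homotopic to $\cC$ in $\cD$. The two terms thus become
\[
  \oint_\cC\log\bigl(G_{A'}(u)-x'\bigr)\,du+\oint_\cC\log\bigl(G_B(u)-x'\bigr)\,du .
\]
The first integral is zero. Indeed, $U$ is at distance at least $3\delta/5$ from the signal
spikes, so \eqref{e:G} holds for $A'$ on all of $U$ and the integrand is analytic there.

The logarithm in the second integral is single-valued on $\cC$. By the argument principle,
$G_B-x'$ has as many zeros in $U$ as poles, namely $s$. Integration by parts shows that the
integral equals $2\pi i$ times the sum of these poles minus the sum of these zeros. After
clearing denominators, the equation $G_B(u)=x'$ reads
\[
  x'u^{s+1}-\Bigl(1+x'\sum_j\beta_j\Bigr)u^s+\dots=0 .
\]
Its $s+1$ roots add up to $\sum_j\beta_j+1/x'$, and the only root outside $U$ is $w$. Hence
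\begin{equation}\label{e:contour}
  \frac1{2\pi i}\oint_\cC\log(G-x')\,dz-(w-1/x')\prec\sqrt s/p .
\end{equation}

\step{Step 5: from $H'$ to $H$.}
Let $\lambda_2'\ge\dots\ge\lambda_K'$ be the nonzero eigenvalues of $H'$. Interlacing gives
$\lambda_j'\ge\lambda_j$, and comparing traces gives
\[
  \sum_{j=2}^K(\lambda_j'-\lambda_j)=\lambda_1-\alpha\le C\eps .
\]
Both $\lambda_j$ and $\lambda_j'$ are within $\delta/100$ of $\theta_j$. By \eqref{e:int},
\[
  |x-x'|+\int_\cC|G_H-G|\,|dz|\le\frac Cp+\frac{C\eps}{p\delta}\le\frac{C'}p .
\]
So the normalized integral in \eqref{e:contour} equals $\Phi+O(1/p)$. Together with
\eqref{e:shift}, this proves the proposition. \qed

\end{document}
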